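# Near-Optimally Teaching a Learner Who Forgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In what order should examples be shown to a learner who remembers none of them and whose progress cannot be observed? Balbach and Zeugmann (2006) proved that finding the optimal expected teaching time is NP-hard, and left open whether the problem is decidable. We show that it is undecidable, and we determine how well it can be approximated. Our policy, SWIFT, resembles that of Singla et al. (2014): it greedily reduces a weighted sum of the learner's *unnormalized* posterior. With weights obtained from a convex program, this gives a polynomial-time $(2+\epsilon)$-approximation for every concept class. We also prove that a ratio of $2-\epsilon$ is NP-hard to achieve.

## 1 Introduction

Most of the theory of teaching assumes that a refuted hypothesis stays refuted. Without memory this fails, since a learner who abandons one wrong rule may return to a rule she rejected earlier. The teacher then has to repeat examples, and their order and frequency matter. If the teacher also receives no feedback, as in a broadcast, the whole infinite sequence must be planned in advance.

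Balbach and Zeugmann (2006a,b) formalized this setting. Their learner keeps her hypothesis until an example contradicts it, and then picks a random hypothesis consistent with that one example. We address the computational question that their work leaves: *can the optimal teaching time be determined, and how close to it can an efficient teacher come?*

A related method is the STRICT policy of Singla et al. (2014). It was designed for a learner who also switches at random when contradicted, but who retains all past evidence. That learner's error is awkward to optimize because normalization couples the hypotheses. STRICT drops the normalization, so that an example changes only the weights of the hypotheses it contradicts, and greedily reduces a weighted sum of these weights. A forgetful learner has no Bayesian posterior. Nevertheless, her distribution admits the same treatment once the normalization is taken to be *additive*.

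Section 3 introduces this unnormalized posterior. Section 4 shows that exact optimization is undecidable and presents SWIFT (*Surrogate-WeIghted Forgetful Teaching*). We then prove that the threshold of efficient approximation is exactly 2. All proofs are in the supplementary material.

## 2 Background and Teaching Protocol

### 2.1 The domain and the protocol

Let $\mathcal X$ be a finite set of examples, let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ be an explicitly given class of $n\ge2$ distinct hypotheses, and let $h^*\in\mathcal H$ be the target. Write $\mathcal W=\mathcal H\setminus\{h^*\}$ for the wrong hypotheses. An example $x$ *refutes* the set $R_x=\{h:h(x)\neq h^*(x)\}$ and is *consistent* with the other $n_x=n-|R_x|$ hypotheses.

A *teacher* is an infinite sequence $x_1,x_2,\dots$ of examples. In round $t$ the learner receives $x_t$ with its correct label. The teacher observes nothing.

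### 2.2 Existing results

**Learners with memory:** If refuted hypotheses are discarded for good, optimal teaching is set cover (Goldman and Kearns, 1995), which is hard to approximate within a logarithmic factor (Feige, 1998). Singla et al. (2014) give a logarithmic bicriteria guarantee when refuted hypotheses are only discounted.

**Memoryless learners:** With feedback, teaching is a finite Markov decision process (Balbach and Zeugmann, 2011). Without feedback, Balbach and Zeugmann (2006b, 2009) prove NP-hardness and give an approximation procedure that does not run in polynomial time. They also study cyclic and greedy heuristics. To our knowledge, their decidability question has remained open, and no efficient constant-factor approximation was known. General unobservable Markov decision processes are undecidable (Madani et al., 2003; Blondel and Canterini, 2003). Those reductions choose the transition matrices freely, whereas here a transition can only empty a set of states and spread its mass evenly over all the others.

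**Related techniques:** In periodic scheduling, independent random schedules are known to be within a factor 2 of optimal for weighted waiting times (Bar-Noy et al., 2002; Cohen et al., 2014). The weights there are fixed, while ours depend on the whole teaching history. The convex program we arrive at is a $c$-optimal design problem (Elfving, 1952). Design criteria have also been used to choose sampling probabilities for projection methods (Dai et al., 2014).

## 3 The Learner and Her Unnormalized Posterior

In round 1 the learner draws $h_1$ uniformly from $\mathcal H\setminus R_{x_1}$. In round $t\ge2$ she keeps $h_{t-1}$ if it is consistent with $x_t$. Otherwise she draws $h_t$ uniformly from $\mathcal H\setminus R_{x_t}$. The *teaching time* $T$ is the first round with $h_t=h^*$. The target is never abandoned.

Let $P_t\in\mathbb R^{\mathcal W}$ be given by $P_t(h)=\Pr(h_t=h)$, and let $q_t=\mathbf 1^\top P_t$. Starting from a uniformly random hypothesis would give the same law for $h_1$, so we set $P_0=\mathbf 1/n$ and $q_0=1-1/n$. Then

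$$\mathbb E[T]=1+\sum_{t\ge1}q_t=\frac1n+\sum_{t\ge0}q_t. \tag{1}$$

An example changes the probabilities of the hypotheses it does not refute, as well as those it does. To remove this coupling, define the *unnormalized posterior* $Q_t\in\mathbb R^{\mathcal W}$ by $Q_0=\mathbf 1$ and

$$Q_t(h)=\begin{cases}Q_{t-1}(h),&h\notin R_{x_t},\\[2pt] \dfrac1{n_{x_t}}\displaystyle\sum_{h'\in\mathcal W\setminus R_{x_t}}Q_{t-1}(h'),&h\in R_{x_t}.\end{cases} \tag{2}$$

For each example, define the positive semidefinite matrix

$$D_x=\operatorname{diag}(\mathbf 1_{R_x})+\frac1{n_x}\mathbf 1_{R_x}\mathbf 1_{R_x}^\top .$$

**Lemma 1.** *For all $t\ge0$ we have $P_t=Q_t-q_t\mathbf 1$, and hence $q_t\mathbf 1\le Q_t\le2q_t\mathbf 1$. For $t\ge1$, the second expression in (2) equals $q_t$, and*

$$Q_{t-1}-Q_t=D_{x_t}P_{t-1}. \tag{3}$$

So an example lowers the weights of the hypotheses it refutes and leaves the rest alone. The true probabilities are recovered by subtracting a common constant.

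## 4 Teaching Algorithm

The teacher's goal is to attain

$$\mathrm{OPT}=\min_{x_1,x_2,\dots}\mathbb E[T].$$

The minimum exists because (1) is lower semicontinuous on the compact space $\mathcal X^{\mathbb N}$. Our first result answers the question of Balbach and Zeugmann.

**Theorem 1.** *Given $\mathcal H$, $h^*$ and a rational $\theta$, it is undecidable whether $\mathrm{OPT}\le\theta$. Consequently, some classes have no eventually periodic optimal teacher.*

The proof builds a class in which a good teacher must spell out an infinite word. Small fluctuations in the learner's distribution then check whether this word solves an instance of the infinite Post correspondence problem.

We therefore turn to approximation. The obvious greedy rule, which minimizes $q_t$ in each round, has no constant ratio. To see this, let the examples $x,y,z$ be consistent with exactly $\{h^*,g,g_1\}$, $\{h^*,g,g_2\}$, and $h^*$ together with $M$ further hypotheses, respectively. Make the hypotheses distinct by adding examples that each refute just one of them. The rule alternates $x$ and $y$ for about $\log_3M$ rounds, during which $g$ keeps probability at least $1/3$. Alternating $x$ and $z$ gives $\mathbb E[T]\le5$.

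Like Singla et al., we apply the greedy rule to a surrogate built from the unnormalized posterior:

$$F(x_1,\dots,x_t)=\sum_{h\in\mathcal W}\bigl(Q_0(h)-Q_t(h)\bigr)\,w(h).$$

In STRICT, $w(h)$ is the error rate of $h$, and submodularity guarantees that some example makes enough progress. Here the order of the examples matters, and we obtain that guarantee from the choice of $w$. For a distribution $\mu$ on $\mathcal X$, let

$$D_\mu=\sum_x\mu(x)D_x,\qquad w=D_\mu^{-1}\mathbf 1,\qquad V(\mu)=\mathbf 1^\top D_\mu^{-1}\mathbf 1,$$

with $V(\mu)=\infty$ if $D_\mu$ is singular. The function $V$ is convex, and we write $V^*$ for its minimum. The weight $w(h)$ is the expected time spent at $h$, from a uniform start, when the examples are drawn independently from $\mu$.

> **Policy 1: SWIFT**
>
> 1. **Input:** examples $\mathcal X$, hypotheses $\mathcal H$, target $h^*$.
> 2. Find $\mu$ approximately minimizing $V(\mu)$, and set $w\leftarrow D_\mu^{-1}\mathbf 1$.
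> 3. **For** $t=1,2,\dots$: show $x_t\in\arg\max_xF(x_1,\dots,x_{t-1},x)$ and update $Q_t$ by (2).

### 4.1 Approximation Guarantees

**Theorem 2.** *Run with any $\mu$ such that $V(\mu)<\infty$, SWIFT satisfies*

$$\mathbb E[T]\le\frac1n+V(\mu),\qquad \Pr(T>t)\le e^{-t/(2V(\mu))}.$$

*Moreover, for every class and target,*

$$\frac1n+V^*\le\min\bigl\{2\sqrt2\,\mathrm{OPT},\ \ 2\,\mathrm{OPT}+10\,\mathrm{OPT}^{3/4}\bigr\}.$$

The first part holds because a random example from $\mu$ increases $F$ by exactly $q_{t-1}$ on average. For the second part, we show that the progress of any teacher is paid for by a decrease in the squared Euclidean distance between the learner's distribution and the target.

The lower-order term matters only when OPT is bounded. In that case a short prefix can be found by exhaustive search.

**Corollary 1.** *For every fixed $\epsilon>0$, one can compute in polynomial time a number $U$ and a description of a deterministic teacher with $\mathbb E[T]\le U\le(2+\epsilon)\mathrm{OPT}$. Its $t$-th example is computable in time polynomial in $t$ and the input size.*

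### 4.2 Optimality of the Factor Two

Suppose there are $k$ wrong hypotheses and $k$ examples, each refuting a different one. Then $1/n+V^*=1+k(k-1)$, while a cyclic teacher needs $1+k(k-1)/2$ rounds in expectation. So the constant 2 in Theorem 2 is tight. No other efficient method can improve on it.

**Theorem 3.** *For every $\epsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $2-\epsilon$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time teacher achieves this ratio.*

The proof uses set systems in which it is hard to tell a perfect partition from sets that overlap like random ones. A wrong hypothesis survives about twice as long in the second case.

## 5 Conclusions

For memoryless learners without feedback, comparing the optimal teaching time with a threshold is undecidable, and the best efficient approximation ratio is 2, up to an arbitrarily small $\epsilon$. The positive result uses an analogue of the unnormalized-posterior surrogate for a learner who is not Bayesian. Our results are theoretical and concern uniform redraws. We leave open the cases of nonuniform priors and of learners who remember several examples.

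## A Supplementary Material

### A.1 Proofs

**Proof of Lemma 1.** We check that $P_t+q_t\mathbf 1$ satisfies the definition of $Q_t$. At $t=0$ it equals $\mathbf 1$. In round $t$, put $x=x_t$ and $a=P_{t-1}(R_x)/n_x$. Every consistent hypothesis, including $h^*$, gains probability $a$, so $q_t=q_{t-1}-a$.

For $h\notin R_x$, the sum $P(h)+q$ is therefore unchanged. For $h\in R_x$, it becomes $q_t$, having dropped by $P_{t-1}(h)+a$. This is (3). Finally, summing $P_t(h)+q_t$ over the $n_x-1$ consistent wrong hypotheses gives $n_xq_t$, which yields (2). ∎

The two hardness proofs use a second description of the process. Fix a teacher and let $a_t=\Pr(T=t)$. For $s\le t$, let $N(s,t)$ be the number of wrong hypotheses consistent with all of $x_s,\dots,x_t$. Put

$$f(s,t)=N(s,t-1)-N(s,t)\quad(s<t),\qquad A_s=\sum_{t\ge s}N(s,t).$$

**Lemma 2.** *We have $a_1=1/n_{x_1}$ and*

$$q_t=\sum_{s\le t}N(s,t)\,a_s\quad(t\ge1),\qquad n_{x_t}a_t=\sum_{s<t}f(s,t)\,a_s\quad(t\ge2), \tag{4}$$

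$$\mathbb E[T]=1+\sum_sa_sA_s, \tag{5}$$

*where $0\cdot\infty=0$. If $\mathbb E[T]<\infty$, then $\sum_sa_s=1$.*

**Proof.** In round $s$, every hypothesis consistent with $x_s$ is drawn with the same probability as the target, namely $a_s$. The learner holds a wrong $h$ in round $t$ exactly when she drew it in some round $s\le t$ and it is consistent with $x_s,\dots,x_t$. These events are disjoint, which gives the first identity. She makes a draw in round $t\ge2$ exactly when a hypothesis drawn earlier meets its first refutation in round $t$, which gives the second. Summing the first identity over $t$ gives (5). ∎

**Proof of Theorem 1.**

*Step 1: the source problem.* In the infinite Post correspondence problem, we are given a finite alphabet $\Sigma$ and maps $g,g'$ from $\Sigma$ to nonempty words over $\{1,2\}$. We must decide whether some infinite word satisfies $g(\sigma_1)g(\sigma_2)\cdots=g'(\sigma_1)g'(\sigma_2)\cdots$. This is undecidable (Ruohonen, 1985). We encode words by radix fractions, as is standard for probabilistic automata (Bertoni et al., 1977; Blondel and Canterini, 2003).

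Fix a base $b\ge4$, to be chosen later, and let $[v]$ be the number $0.v$ in base $b$. Start from $\lambda_0=\lambda'_0=1$ and $d_0=0$, and set

$$\lambda_i=b^{-|g(\sigma_i)|}\lambda_{i-1},\qquad\lambda'_i=b^{-|g'(\sigma_i)|}\lambda'_{i-1},\qquad d_i=d_{i-1}+[g(\sigma_i)]\lambda_{i-1}-[g'(\sigma_i)]\lambda'_{i-1}.$$

The word is a solution if and only if $d_\infty:=\lim d_i=0$. The vector $\xi_i=(\lambda_i^2,\ \lambda_i\lambda_i',\ \lambda_i'^2,\ d_i\lambda_i,\ d_i\lambda'_i)$ satisfies

$$\xi_0=(1,1,1,0,0),\qquad\xi_i=M_{\sigma_i}\xi_{i-1},\qquad d_i^2-d_{i-1}^2=\beta_{\sigma_i}^\top\xi_{i-1} \tag{6}$$

for rational matrices $M_\sigma$ and vectors $\beta_\sigma$, all of whose entries are $O(1/b)$.

*Step 2: the examples.* Create a *block* for every parity $\pi\in\{0,1\}$ and letter $\sigma\in\Sigma$. Create one more block of parity 0, with a new letter $\triangleright$. Each block consists of ten *main examples*, at positions $1,\dots,10$. Let $m$ be the number of main examples, and let $z_0$ be the first example of the $\triangleright$ block.

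Draw an arc from each position to the next within a block. Also draw an arc from position 10 of each block to position 1 of every block of opposite parity whose letter is in $\Sigma$. The underlying undirected graph is bipartite, and no arc enters $z_0$.

We specify a wrong hypothesis by its *support*, the set of main examples consistent with it. Many hypotheses will share a support. To make them distinct, we add for each wrong hypothesis an *auxiliary example* that refutes it alone.

The construction uses integers $B,\Gamma,K$. We choose the integers $\Gamma/B$, $K/\Gamma$, $b$ and $B$ in this order, each sufficiently large in terms of the instance and the earlier choices. All the requirements are computable. Below, $C$ denotes a sufficiently large absolute constant.

*Step 3: long hypotheses.* For each letter, let $\phi_\sigma(r,r')$ (for $r<r'$) and $\psi_\sigma(r,r')$ be integers indexed by positions. They are specified in Step 6. They have absolute value at most $B/2$ and vanish for $r\ge9$. Put $\phi_\sigma(0,\cdot)=0$. We create two kinds of *long* hypotheses.

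- For each block, with letter $\sigma$, and each pair of positions $r<r'$, create $B+\phi_\sigma(r,r')-\phi_\sigma(r-1,r')$ hypotheses supported on positions $r,\dots,r'-1$ of that block.
- For each parity $\pi$ and position $r'$, create $10B$ hypotheses. Each support consists of positions $1,\dots,r'-1$ of every block of parity $1-\pi$, together with a nonempty final segment of every block of parity $\pi$. In the block with letter $\sigma$, choose the segments so that exactly $Br+\psi_\sigma(r,r')$ of them contain position $r$. This is possible because that number is nonnegative, nondecreasing in $r$, and equal to $10B$ at $r=10$.

Consider a directed walk in which $x_s$ has position $r$ and letter $\sigma$, and a later $x_t$ has position $r'$. The long hypotheses contribute to $f(s,t)$ the amount

$$\begin{cases}B(10+r)+\phi_\sigma(r,r')&\text{if $t$ is in the same block of the walk},\\ Br+\psi_\sigma(r,r')&\text{if $t$ is in the next block},\\0&\text{otherwise.}\end{cases} \tag{7}$$

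None of them is consistent with 20 consecutive examples of a directed walk.

*Step 4: short hypotheses.* On a two-sided infinite directed walk, define the backward analogue $\bar A_u=\sum_{s\le u}N(s,u)$ of $A_u$. Then

$$N(u,u)=\sum_{t>u}f(u,t),\qquad A_u=\sum_{t>u}(t-u)f(u,t),\qquad\bar A_u=\sum_{s\le u<t}f(s,t). \tag{8}$$

For $\phi=\psi=0$, let $B\alpha_r$ and $B\bar\alpha_r$ be the contributions of the long hypotheses to $A_u$ and $\bar A_u$ at position $r$. A maximal run of $\ell$ consistent examples contributes $\ell(\ell+1)/2$ in total to each. Hence $\sum_r\alpha_r=\sum_r\bar\alpha_r$. Put $\kappa_r=\sum_{j\le r}(\bar\alpha_j-\alpha_j)$, so that $\kappa_0=\kappa_{10}=0$.

Call a set of three main examples *legal* if it is the vertex set of a directed path. We add *short* hypotheses, with supports of size 1, 2 or 3, so that the number of them consistent with all of a set $S$ is as follows.

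| $S$ | Number of short hypotheses |
|---|---|
| a legal triple | $0$ |
| any other triple | $\Gamma$ |
| the ends of an arc leaving position $r$ | $m\Gamma+\kappa_rB$ |
| any other pair | $(m+1)\Gamma$ |
| one example at position $r$ | $K-m\Gamma-(\alpha_r+\kappa_r)B$, less $100B$ if it is $z_0$ |

To achieve this, create the supports of size 3 first, then size 2, then size 1. The required multiplicities are nonnegative when $\Gamma/B$ and $K/\Gamma$ are large. For large $K/\Gamma$ we also have, for every main example $x$,

$$\#\{h:\text{the support of $h$ is }\{x\}\}\ge0.999K,\qquad n_x\le1.001K,\qquad3K\le|\mathcal W|\le2mK. \tag{9}$$

*Step 5: a linear readout.* In this step take $\phi=\psi=0$. Since $\alpha_r+\kappa_r=\bar\alpha_r+\kappa_{r-1}$, the table gives $A_u=\bar A_u=K$ on every two-sided directed walk.

Write $f=Bf_0$, and write $N(t,t)=B\nu_r$ at position $r$. The integers $f_0$ and $\nu_r$ do not depend on the letters, on $b$, or on $B$. Because $\bar A_t=\bar A_{t-1}$, (8) gives $\nu_r=\sum_{s<t}f_0(s,t)$.

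For $3\le r\le8$ and $a\in\mathbb R^{10}$, define

$$y_r(a)=\nu_ra_r-\sum_{j=1}^{r-1}f_0(j,r)\,a_j,$$

where $f_0(j,r)$ refers to two positions in one block. Short hypotheses contribute to $f(s,t)$ only when $t-s\le2$. So by (7), the terms of $\sum_{s<t}f_0(s,t)$ from the preceding block total $1+\dots+10=55$. Thus the coefficients of each $y_r$ sum to 55.

Let $Y$ be the integer $5\times10$ matrix with $(Ya)_j=y_{3+j}(a)-y_3(a)$. Its rows sum to zero, and its last two columns vanish. Choose $b$ so that, for all $\sigma\in\Sigma$,

$$\|M_\sigma\|_\infty,\ \|\beta_\sigma\|_1\le\frac{1}{1000\,(1+\|Y\|_\infty)}, \tag{10}$$

where $\|\cdot\|_\infty$ is the maximum absolute row sum. Let $B$ be a large common multiple of the denominators in all the $M_\sigma$ and $\beta_\sigma$.

*Step 6: programming the class.* Let $e_r$ be the unit vectors of $\mathbb Z^{10}$. For $3\le r\le8$, put

$$u_r=(10-r)e_9-(9-r)e_{10},\qquad v_r=e_r-u_r.$$

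As a signed measure on positions, $u_r$ has mass 1 and first moment $r$. So $v_r$ has mass 0 and first moment 0. Let $c_\sigma=B\beta_\sigma^\top Y$ for $\sigma\in\Sigma$, and $c_\triangleright=0$. Define

$$\phi_\sigma(r,\cdot)=-\mathbb I\{r=1\}\sum_{j=3}^8v_j-\mathbb I\{3\le r\le8\}\,u_r+c_\sigma(r)(e_{10}-e_9),$$

$$\psi_\sigma(r,\cdot)=\sum_{j=1}^5(BM_\sigma Y)_{j,r}\,v_{3+j}\quad(\sigma\in\Sigma),\qquad\psi_\triangleright(r,\cdot)=\mathbb I\{r=1\}\sum_{j=1}^5(\xi_0)_j\,v_{3+j}.$$

By (10), these satisfy the requirements of Step 3 for large $B$. Using (7) and (8), we record three consequences.

(a) The vector $\psi_\sigma(r,\cdot)$ has mass 0, and $\phi_\sigma(r,\cdot)$ has mass $-1$ for $3\le r\le8$. At these positions the loss of one hypothesis offsets the target, so $n_x=B\nu_r$.

(b) Only the $c_\sigma$ term has a nonzero first moment about $r$. So on any forward-infinite directed walk, if $x_t$ has letter $\sigma$ and position $r$, then

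$$A_t=K+c_\sigma(r)-100B\cdot\mathbb I\{x_t=z_0\}.$$

(c) On two-sided directed walks, which never meet the $\triangleright$ block, we still have $\bar A_u=K$. Indeed, fix $j$ and consider $-v_j$ in row 1 together with $-u_j$ in row $j$. If $u$ lies at a position before $j$, they add minus the mass of $v_j$ to $\bar A_u$. Otherwise they add minus the mass of $e_j$ after $u$. Both amounts are zero. Every remaining term is a product of a zero-sum vector in $s$ and a zero-sum vector in $t$, the first supported entirely before the second. It therefore adds zero to $\sum_{s\le u<t}f(s,t)$.

Now suppose the teacher follows a directed walk through two complete consecutive blocks, and that this walk begins at least one round earlier. Let $\sigma\in\Sigma$ be the letter of the first block, and let $a,a'\in\mathbb R^{10}$ list the values $a_t$ in the two blocks. By (7) and (a), the second identity in (4) at position $r\in\{3,\dots,8\}$ of the second block reads

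$$B\,y_r(a')=B\sum_{j=1}^{10}j\,a_j-a'_1+\mathbb I\{r>3\}\,B\,(M_\sigma Ya)_{r-3}.$$

Subtracting the equation for $r=3$ gives

$$Ya'=M_\sigma Ya. \tag{11}$$

If the first block is instead the $\triangleright$ block, shown in rounds $1,\dots,10$, the same computation gives $Ya'=\xi_0/(Bn_{z_0})$.

*Step 7: teachers that spell a word.* Put

$$\theta=1+K-\frac{100B}{n_{z_0}}.$$

Let the teacher be a directed walk from $z_0$, with letters $\triangleright,\sigma_1,\sigma_2,\dots$. By (6) and (11), the block of $\sigma_i$ has $Ya=\xi_{i-1}/(Bn_{z_0})$. By (b), its contribution to $\sum_ta_t(A_t-K)$ is

$$B\beta_{\sigma_i}^\top Ya=\frac{d_i^2-d_{i-1}^2}{n_{z_0}}. \tag{12}$$

The $A_t$ are bounded, so $\mathbb E[T]$ is finite, and (5) gives $\mathbb E[T]=\theta+d_\infty^2/n_{z_0}$. Such a teacher has $\mathbb E[T]\le\theta$ exactly when its word is a solution.

*Step 8: every other teacher exceeds $\theta$.* Take any other teacher with $\mathbb E[T]<\infty$. We must show that

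$$\sum_ta_t(A_t-K)>-\frac{100B}{n_{z_0}}. \tag{13}$$

Call round $t$ a *violation* unless $x_t$ and $x_{t+1}$ are adjacent and $\{x_t,x_{t+1},x_{t+2}\}$ is a legal triple. The graph has no triangles, so a stretch without violations follows a directed walk or the reverse of one. We claim that

$$A_t\ge K-CB+\Gamma\cdot\mathbb I\{t\text{ is a violation}\}. \tag{14}$$

If $x_t$ is auxiliary, then $A_t\ge|\mathcal W|-1\ge2K$. Otherwise $N(t,t)\ge K-m\Gamma-O(B)$, and there are two cases.

- If $x_{t+1}$ is not adjacent to $x_t$, then $N(t,t+1)\ge(m+1)\Gamma$.
- If they are adjacent, then $N(t,t+1)\ge m\Gamma-O(B)$, and a violation gives $N(t,t+2)\ge\Gamma$.

These bounds also cover repeated and auxiliary examples, since each of those removes at most one hypothesis from the count. This proves (14).

If $t$ is not a violation, then $x_t$ and $x_{t+1}$ are distinct main examples. So (4) and (9) give

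$$a_{t+1}\ge0.99\,a_t. \tag{15}$$

Call $t$ *suspect* if $[t,t+40]$ contains a violation, and let $Z$ be the sum of $a_t$ over suspect rounds. By (15), the first violation $t'\ge t$ after a suspect $t$ has $a_{t'}\ge a_t/2$. Each violation serves at most 41 suspect rounds. Hence by (14), the suspect rounds contribute at least

$$(\Gamma/82-CB)\,Z \tag{16}$$

to the sum in (13).

Now consider a maximal interval $I$ of non-suspect rounds. If it follows a reversed walk, then for $t\in I$ the examples $x_t,\dots,x_{t+19}$ avoid the $\triangleright$ block. Otherwise the walk would reach the dead end $z_0$ and cause a violation within 40 rounds of $t$. By (c), $A_t=K$, so $I$ contributes zero.

Suppose $I$ follows a directed walk, and let $\hat a=\sup_{t\in I}a_t$. The incomplete blocks at its ends and its first two complete blocks contain at most 40 rounds, each with $|c_\sigma(r)|\le B/2$. From the second complete block on, (11) applies. By (10), the contributions $B\beta_\sigma^\top Ya$ of the remaining blocks decay geometrically, and total at most $B\hat a$ in absolute value. The example $z_0$ can occur only in the first round of $I$. So $I$ contributes at least

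$$-21B\hat a\quad\text{if it does not start at }z_0,\qquad-121B\hat a\quad\text{in any case}. \tag{17}$$

If $I$ does not contain round 1, let $J=[s_0,s_1]$ be the maximal suspect interval just before it. If $s_0>1$, the first 40 rounds of $J$ contain no violation, and so they refute every wrong hypothesis. In either case, (4) gives $q_{s_1}\le|\mathcal W|\sum_{s\in J}a_s$. For $t\in I$ we have $a_t\le q_{s_1}/n_{x_t}$, so (9) gives $\hat a\le4m\sum_{s\in J}a_s$. All such intervals $I$ together therefore contribute at least $-484mBZ$.

Combine this with (16), and take $\Gamma/B\ge82(C+484m+11)$. Then all rounds outside the initial non-suspect interval contribute at least $11BZ$. Three cases remain.

- *Round 1 is suspect.* There is no initial interval, so the sum is nonnegative and (13) holds.
- *Round 1 is not suspect and $x_1\ne z_0$.* Here $\hat a\le2/K$. By (17), the initial interval contributes at least $-42B/K>-100B/n_{z_0}$.
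- *Round 1 is not suspect and $x_1=z_0$.* The initial interval $[1,t_1]$ is directed. It is finite, because the teacher is not an infinite directed walk. By (15), $Z\ge a_{t_1+1}>0$. Round 1 contributes $-100B/n_{z_0}$, and the rest of the $\triangleright$ block contributes zero. By (12), the later complete blocks contribute $d_i^2/n_{z_0}\ge0$ in total, for some $i$. By (15), a final incomplete block contributes at least $-10Ba_{t_1+1}\ge-10BZ$. The sum is therefore at least $-100B/n_{z_0}+BZ$.

This proves (13). Hence $\mathrm{OPT}\le\theta$ if and only if the Post instance has an infinite solution.

For the last assertion, note that $\mathrm{OPT}>\theta$ is semidecidable. By compactness, it holds exactly when, for some finite horizon, the partial sum in (1) exceeds $\theta$ for every prefix. The expected time of an eventually periodic teacher can be computed exactly from a finite Markov chain. If such a teacher were always optimal, then $\mathrm{OPT}\le\theta$ would be semidecidable too, and hence decidable. ∎

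**Proof of Theorem 2.**

*The guarantee for SWIFT.* The matrix $D_\mu$ is invertible exactly when each wrong hypothesis is refuted with positive probability under $\mu$. Suppose first that the examples are drawn independently from such a $\mu$. Then $\mathbb E q_k\to0$, so $\mathbb EQ_k\to0$ by Lemma 1. Since $x_t$ is independent of $P_{t-1}$, summing (3) gives $\mathbf 1=D_\mu\sum_{t\ge0}\mathbb EP_t$. Hence $w=\sum_{t\ge0}\mathbb EP_t\ge0$.

Now consider SWIFT. By (3), showing $x$ in round $t$ increases $F$ by $w^\top D_xP_{t-1}$. The best example does at least as well as the average under $\mu$, so

$$w^\top Q_{t-1}-w^\top Q_t\ \ge\ w^\top D_\mu P_{t-1}=\mathbf 1^\top P_{t-1}=q_{t-1}. \tag{18}$$

This holds after any history. If SWIFT takes over after $\ell$ arbitrary rounds, then

$$\sum_{t\ge\ell}q_t\le w^\top Q_\ell. \tag{19}$$

Taking $\ell=0$ and using (1) gives $\mathbb E[T]\le1/n+V(\mu)$. Lemma 1 also gives $q_tV(\mu)\le w^\top Q_t\le2q_tV(\mu)$. So by (18), $w^\top Q_t$ is multiplied by at most $1-1/(2V(\mu))$ in each round, which proves the tail bound.

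*The lower bound on OPT.* We have $V(\mu)=\sup_z(2\cdot\mathbf 1^\top z-z^\top D_\mu z)$, which shows that $V$ is convex. The minimax theorem, followed by a rescaling of $z$, gives

$$V^*=\max\bigl\{(\mathbf 1^\top z)^2:\ z^\top D_xz\le1\text{ for all }x\bigr\}.$$

Every wrong hypothesis is refuted by some example, so every feasible $z$ has $|z(h)|\le1$ for all $h$. In particular the maximum is attained. Fix a maximizer with $\mathbf 1^\top z=\Lambda:=\sqrt{V^*}$.

For an arbitrary teacher, let $G_t=q_t^2+\|P_t\|_2^2$. This is the squared distance from the law of $h_t$ to the point mass at $h^*$. It satisfies $G_0=1-1/n$ and $q_t^2\le G_t\le2q_t^2$. With $x=x_t$ and $a=P_{t-1}(R_x)/n_x$,

$$\|P_t\|_2^2=\|P_{t-1}\|_2^2-\sum_{h\in R_x}P_{t-1}(h)^2+2a(q_{t-1}-n_xa)+(n_x-1)a^2.$$

Adding $q_t^2=(q_{t-1}-a)^2$ gives $G_{t-1}-G_t=P_{t-1}^\top D_xP_{t-1}$. By (3) and the Cauchy–Schwarz inequality for $D_x$, it follows that for every $k$,

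$$\Lambda-z^\top Q_k=\sum_{t=1}^kz^\top D_{x_t}P_{t-1}\le\sum_{t=1}^k\sqrt{G_{t-1}-G_t}. \tag{20}$$

For the first bound, take an optimal teacher and let $k\to\infty$, so that $Q_k\to0$. Omitting the rounds with $q_{t-1}=0$, we get

$$V^*\le\Bigl(\sum_{t\ge0}q_t\Bigr)\sum_{t\ge1}\frac{G_{t-1}-G_t}{q_{t-1}}\le\Bigl(\mathrm{OPT}-\frac1n\Bigr)\sqrt2\sum_{t\ge1}\frac{G_{t-1}-G_t}{\sqrt{G_{t-1}}}.$$

Each term of the last sum is at most $2(\sqrt{G_{t-1}}-\sqrt{G_t})$, so that sum is at most 2. Hence $1/n+V^*\le2\sqrt2\,\mathrm{OPT}$.

For the second bound, fix $k\ge1$ and any teacher, and put $s=1-q_k$. By Lemma 1, $z^\top Q_k\le q_k\Lambda+1$. So (20) gives

$$\Lambda s-1\le\sqrt{k(1-q_k^2)}\le\sqrt{2ks}.$$

It follows that $s\le\delta:=2(k+\Lambda)/\Lambda^2$. This comes from squaring if $\Lambda s\ge1$, and is immediate otherwise. Thus no teacher succeeds within $k$ rounds with probability above $\delta$.

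The same bound holds later in the process. By (2) and Lemma 1, $q_{t+k}$ is a linear function of $Q_t$ with nonnegative coefficients. Its value at $\mathbf 1$ is the probability that the teacher $x_{t+1},x_{t+2},\dots$ has not succeeded after $k$ rounds. Since $Q_t\ge q_t\mathbf 1$, we obtain

$$\Pr(T>t+k)\ge(1-\delta)\Pr(T>t)\qquad\text{for all }t\ge0.$$

Summing over $t$ for an optimal teacher gives

$$\delta\,\mathrm{OPT}\ge\sum_{t<k}\Pr(T>t)\ge k(1-\delta).$$

Therefore

$$\mathrm{OPT}\ge\frac{k\Lambda^2}{2(k+\Lambda)}-k\ge\frac{\Lambda^2}2-\frac{\Lambda^3}{2k}-k.$$

With $k=\lceil\Lambda^{3/2}\rceil$, this yields $V^*\le2\,\mathrm{OPT}+3(V^*)^{3/4}+2$. Using $V^*\le2\sqrt2\,\mathrm{OPT}$ and $\mathrm{OPT}\ge1$, we conclude that $1/n+V^*\le2\,\mathrm{OPT}+10\,\mathrm{OPT}^{3/4}$. ∎

**Proof of Corollary 1.** Assume $\epsilon\le1$, and let $\eta=\epsilon/32$. Restrict $\mu$ to distributions with all entries at least $\eta/|\mathcal X|$. Mixing with the uniform distribution shows that this raises the minimum of $V$ by a factor of at most $1/(1-\eta)$.

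On the restricted set, $D_\mu\succeq(\eta/|\mathcal X|)I$. So the partial derivatives $-w^\top D_xw$ of the convex function $V$ are polynomially bounded. Also $V^*\ge q_0\ge1/2$ by (19). Standard convex minimization therefore finds, in polynomial time, a rational $\mu$ with $V(\mu)\le(1+\epsilon/8)V^*$.

Let $U_0=1/n+V(\mu)$. Theorem 2 gives $U_0\le4\,\mathrm{OPT}$. If $U_0\ge4(20/\epsilon)^4$, then $\mathrm{OPT}^{1/4}\ge20/\epsilon$, and

$$U_0\le(1+\epsilon/8)(2+\epsilon/2)\,\mathrm{OPT}\le(2+\epsilon)\,\mathrm{OPT}.$$

In this case we output $U_0$ and run SWIFT.

Otherwise, $\ell=\lceil2V(\mu)\rceil$ is bounded in terms of $\epsilon$. Among all $|\mathcal X|^\ell$ prefixes, choose one minimizing

$$U=\frac1n+\sum_{t<\ell}q_t+w^\top Q_\ell, \tag{21}$$

and continue with SWIFT. By (19), $\mathbb E[T]\le U$. The prefix of an optimal teacher has $q_\ell\le\mathrm{OPT}/(\ell+1)$, so for that prefix $w^\top Q_\ell\le2q_\ell V(\mu)\le\mathrm{OPT}$. Hence $U\le2\,\mathrm{OPT}$. ∎

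**Proof of Theorem 3.** We use the following form of the hardness of maximum coverage.

**Theorem** (Feige, Lovász and Tetali, 2004, based on Feige, 1998; see also Kapralov et al., 2013). *Fix an integer $c_0\ge1$ and $\eta>0$. Given an integer $k$ and a family of subsets of size $M/k$ of an $M$-element universe, it is NP-hard to distinguish between the following two cases.*

1. *Some $k$ of the sets partition the universe.*
2. *For every $\ell\le c_0k$, any $\ell$ sets leave at least $((1-1/k)^\ell-\eta)M$ elements uncovered.*

We may assume that $k\ge2$ and that every element lies in some set, since otherwise the instance is easy. By duplicating elements, we may also take $M$ larger than any given constant.

Create one wrong hypothesis for each element. For each set, create an example that refutes exactly its elements. Make the hypotheses distinct by adding examples that each refute a single hypothesis. Each added example refutes a subset of what some original example refutes, so the bound in case 2 still holds.

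In case 1, cycle through the partition. Then $A_s=\sum_{\ell=1}^kM(1-\ell/k)=M(k-1)/2$ for all $s$, and (5) gives

$$\mathrm{OPT}\le1+M(k-1)/2.$$

In case 2, for every teacher and every $s$,

$$A_s\ge M\sum_{\ell=1}^{c_0k}\bigl((1-1/k)^\ell-\eta\bigr)\ge M(k-1)\bigl(1-e^{-c_0}-2c_0\eta\bigr).$$

By Lemma 2, OPT is at least one plus this quantity. Choosing $c_0$ large, then $\eta$ small, and then $M$ large makes the ratio between the two cases exceed $2-\epsilon$.

Finally, suppose a polynomial-time teacher achieved the ratio $2-\epsilon$. Simulate its first $\ell$ rounds and evaluate (21) with the uniform $\mu$, for which $V(\mu)\le n|\mathcal X|$. The result is at least OPT and at most $(1+2V(\mu)/\ell)$ times the teacher's expected time. For a polynomially large $\ell$, it approximates OPT within a factor $2-\epsilon/2$, which is NP-hard by the first part. ∎
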